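\documentclass[a4paper]{article}
\usepackage[left=32mm,right=32mm,top=22mm,bottom=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\title{Short proofs for continuous auction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Carinci, Ferrari, Franceschini and Manelli solved a continuous model of repeated auctions in which the lowest fraction $p$ of the bids wins, and obtained it as a limit of a discrete model. We give short proofs of both results. For $p\in(0,1)$ and any initial law on $[0,1]$, the max-price at time $t$ is the $p$-quantile of an initial bid plus an independent uniform variable on $[-t,t]$, truncated to $[0,1]$. Existence and uniqueness follow from this description and from monotonicity, under two conventions for degenerate data that the original statement also needs. For $n$ bidders confined to $[0,1]$, with $np$ a positive integer, a single Lyapunov function shows that the discrete model with step $\gamma$ stays within $2n\gamma$ of the continuous one at all times. The same argument gives an explicit error of order $\gamma$ when the bidders have arbitrary positive update velocities.

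\tableofcontents

\section{Introduction}

In a repeated auction, a seller who knows little about her competitors may simply ask for more after a win and for less after a loss. Pinasco, Saintier and Kind (PSK) \cite{psk} studied the collective effect of this rule. In their model $n$ sellers bid in $[0,1]$, the $np$ lowest bids win, and every bid then moves by $\gamma$, upwards for winners and downwards for losers. The highest winning bid is called the max-price.

Carinci, Ferrari, Franceschini and Manelli \cite{cffm} introduced a continuous version, in which the max-price $q_t$ obeys a differential equation determined by the initial distribution function $F$. Their main theorem \cite[Theorem 2.2]{cffm} states that this equation has a unique solution, found by solving
\[
\G_t(x):=\int_{x-t}^{x+t}F(z)\,dz=2pt
\]
and truncating to $[0,1]$. It also gives the distribution of the bids at time $t$. The proof inverts $\G_t$ and applies a one-sided chain rule along a solution that is assumed to exist. Two scaling limits, both uniform in time, connect the continuous model to the discrete one. For unit velocities, barycenter estimates give the error $(3n+2)\gamma$ \cite[Theorem 4.1]{cffm}. For two update velocities the error is $O(\gamma)$ \cite[Theorem 6.9]{cffm}, by an analysis of excursions and periodic orbits followed by an induction over collisions.

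We reprove these three theorems. For the first, we observe that $\G_t/2t$ is the distribution function of a randomly perturbed bid, so that the candidate solution is a quantile. Its Lipschitz continuity and its behavior at the endpoints are then immediate, and subtracting its defining equation at two nearby times shows that it is a solution. Uniqueness needs no chain rule, because the velocity is a non-increasing function of the price. For degenerate data the statement requires two conventions and a small correction, explained in Remark \ref{conv}.

The two scaling limits follow from one estimate, which makes no use of barycenters, periodicity or collision times. We add up the errors of a set of bidders, add a quadratic term, and show that the maximum over all sets cannot increase. This works for $n$ bidders in $[0,1]$ with any number of distinct positive velocities. For unit velocities it gives the error $2n\gamma$.

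The function $\G_t$, the conserved quantity $\G_t(q_t)-2pt$ and the harmonic mean law \eqref{harm} below are due to \cite{cffm}. Our existence step uses their conservation law in the opposite direction. Quantiles of a convolved distribution are familiar in statistics as smoothed quantiles, see \cite{fgh}, and \cite{twz} for the uniform kernel. Uniqueness for a non-increasing right-hand side is Peano's classical criterion, see \cite[Chapter III]{hartman}. Bounding the total error of every subset by a quadratic function of its size is an idea that we borrow from the analysis of the greedy rule in the carpool problem, see \cite{fw,cnptw}.

Two general theories are also close. With unit velocities and away from the endpoints, the bids are sticky particles as in Brenier and Grenier \cite{bg}. Away from the endpoints, the rounds are also subgradient steps for a piecewise linear convex function, and Sharifnassab, Tsitsiklis and Golestani \cite{stg} proved time-uniform perturbation bounds for the flows of such functions. Our proofs use no result from any of these works.

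Section \ref{cont} solves the continuous model and records a balance law for finitely many bids. Section \ref{disc} defines the discrete model, and Section \ref{limit} proves the scaling limit. We do not revisit the results of \cite{cffm} on periodic orbits or on random initial conditions.

\section{Continuous model}\label{cont}

Throughout, $\pi(x):=\min\{1,\max\{0,x\}\}$ denotes truncation to $[0,1]$. The $p$-quantile of a random variable $Y$ is $\min\{x:\mathbb P(Y\le x)\ge p\}$.

\subsection{Evolution}

Fix $p\in(0,1)$ and a probability measure $\mu$ on $[0,1]$, with distribution function $F:\mathbb R\to[0,1]$ and $p$-quantile $q_0$. Set
\[
w(t,x):=p-F((x-t)^-),\qquad \ell(t,x):=F(x+t)-p,\qquad u:=\frac{w-\ell}{w+\ell}.
\]
Then $w+\ell=\mu([x-t,x+t])\ge0$, and both $w$ and $\ell$ are non-negative in the cone $|x-q_0|\le t$. At $x=q_t$ they are the winning and losing masses at the max-price. The max-price starts at $q_0$ and obeys
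\begin{equation}\label{ode}
\dot q_t=u(t,q_t)\,\one\{q_t\in(0,1)\}.
\end{equation}
Each bid moves towards the max-price at unit speed and follows it once they meet. We write $\mu\cT_t$ for the distribution of the bids at time $t$.

A \emph{solution} is a locally absolutely continuous path that starts at $q_0$ and satisfies \eqref{ode} for almost every $t$, with the following conventions.
\begin{itemize}
\item[(a)] Where $w=\ell=0$, we put $u=1$.
\item[(b)] Call the start \emph{inward} if $q_0=0$ and $w>\ell$ at $(0,q_0)$, or if $q_0=1$ and $w<\ell$ there. After an inward start, a solution must lie in $(0,1)$ for all small $t>0$.
\end{itemize}

\paragraph{Existence and uniqueness of solutions}
Let $X$ have law $\mu$, let $U$ be independent and uniform on $[-1,1]$, and define
\[
x_t:=\text{the $p$-quantile of }X+tU .
\]

\begin{lemma}\label{quant}
The path $x_t$ is $1$-Lipschitz and starts at $q_0$. For $t>0$, the ratio $x_t/t$ is non-increasing and $(x_t-1)/t$ is non-decreasing. Moreover, $x_t$ is the only root of $\G_t(x)=2pt$ in $[q_0-t,q_0+t]$, denoted $\G_t^{-1}(2pt)$ in \cite{cffm}.
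\end{lemma}

\begin{proof}
Quantiles preserve order and commute with increasing affine maps. So the first two assertions are inherited from $X+tU$, $X/t+U$ and $(X-1)/t+U$. For $t>0$ the distribution function of $X+tU$ is the continuous function $\G_t/2t$, whence $\G_t(x_t)=2pt$. The root is unique because the slope $F(x+t)-F(x-t)$ of $\G_t$ is positive for $|x-q_0|<t$.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{main}
For every $p\in(0,1)$ and every $\mu$, equation \eqref{ode} with conventions \textup{(a)} and \textup{(b)} has exactly one solution, namely
\[
q_t=\pi(x_t)=\pi\bigl(\G_t^{-1}(2pt)\bigr).
\]
The bids at time $t$ have distribution
\begin{equation}\label{law}
d(\mu\cT_t)(x)=\mu([q_t-t,q_t+t])\,d\delta_{q_t}(x)+\one\{x<q_t\}\,d\mu(x-t)+\one\{x>q_t\}\,d\mu(x+t).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Existence.} The intervals $[x_t-t,x_t+t]$ increase with $t$, and $F-p$ has integral zero over each of them. Hence, for $s>t$,
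\[
\int_{x_t+t}^{x_s+s}(F-p)=\int_{x_s-s}^{x_t-t}(p-F).
\]
Divide by $s-t$ and put $D:=(x_s-x_t)/(s-t)\in[-1,1]$. As $s\downarrow t$ we get
\[
(1+D)\,\ell(t,x_t)=(1-D)\,w(t,x_t)+o(1).
\]
So $x$ has right derivative $u(t,x_t)$ whenever $w+\ell>0$. If instead $w=\ell=0$, then $x_t=q_0+t$, and $x$ has slope $1$ on all of $[0,t]$. Thus $\dot x_t=u(t,x_t)$ almost everywhere.

Let $\tau:=\inf\{t>0:x_t\notin(0,1)\}$. By the monotonicity of the two ratios in Lemma \ref{quant}, after time $\tau$ the path $x$ is either non-increasing from $0$ or non-decreasing from $1$. Therefore $\pi(x_t)=x_{t\wedge\tau}$ satisfies \eqref{ode}. If $q_0$ is an endpoint, it is an atom of $\mu$, so $(x_t-q_0)/t\to u(0,q_0)$ as $t\downarrow0$. The same monotonicity then shows that $\tau>0$ exactly when the start is inward. In particular (b) holds.

\emph{Uniqueness.} A solution $q$ cannot leave the cone $|x-q_0|\le t$. Indeed, above the cone $\ell\ge0$, which gives $\dot q\le1$, and below it $w\ge0$, which gives $\dot q\ge-1$. In the cone $u$ is non-increasing in $x$, because $w\ge0$ is non-increasing and $\ell\ge0$ is non-decreasing. Hence
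\begin{equation}\label{peano}
(q_t-x_t)(\dot q_t-\dot x_t)\le0\qquad\text{for almost every $t$ with }q_t\in(0,1).
\end{equation}
If $\tau>0$, then $q$ lies in $(0,1)$ for small positive times and, by \eqref{peano}, equals $x$ for as long as it stays there. Thus $q=x$ up to time $\tau$. Suppose that $\tau<\infty$ and $x_\tau=0$. After $\tau$, inequality \eqref{peano} gives $\dot q_t\le\dot x_t\le0$ when $q_t\in(0,1)$, while $\dot q_t=0$ otherwise. So $q$ stays at $0$. The case $x_\tau=1$ is symmetric.

\emph{The bids.} Since $q$ is $1$-Lipschitz, a bid starting at $b$ has met it by time $t$ exactly when $|b-q_t|\le t$. Otherwise the bid is at $b+t<q_t$ or at $b-t>q_t$. This is \eqref{law}.
\end{proof}

\begin{remark}[Degenerate data]\label{conv}
The conventions are not stated in \cite{cffm}, but the formula given there forces them. If $q_0$ is not an atom and $F=p$ just to its right, the formula gives $q_t=q_0+t$ for small $t$, with $w=\ell=0$. This forces (a). After an inward start, the constant path $q_0$ also satisfies \eqref{ode} and differs from the formula, so it must be excluded as in (b). An example is $\mu=\delta_0$ with $p>1/2$. Finally, the interval in \eqref{law} is half-open in \cite{cffm}. It must be closed, or an atom at $q_t+t$ would be lost.
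\end{remark}

\begin{remark}[Coordination]
For $t\ge1$ and $x\in[0,1]$ we have $\G_t(x)=x+t-\mathbb EX$. From time $1$ on, all bids therefore equal $\pi(\mathbb EX+(2p-1)t)$.
\end{remark}

\subsection{Initial delta measures and multiple velocities}

Consider now $n$ bidders with velocities $v_i>0$, and let $k:=np\in\{1,\dots,n\}$. Their bids are $v_i$-Lipschitz paths $b_i:[0,\infty)\to[0,1]$, and $q_t$ is the $k$-th smallest bid. Put
\[
\sigma_i:=\dot b_i/v_i\in[-1,1].
\]
Define $w_t$ and $\ell_t$ so that $k-nw_t$ bids are strictly below $q_t$ and $n-k-n\ell_t$ are strictly above it. Let $h_t$ be the harmonic mean of the velocities of the remaining $n(w_t+\ell_t)$ bids.

The continuous models of \cite[Sections 2.2 and 6.3]{cffm} obey, for almost every $t$,
\begin{align}
\sigma_i&=\sign(q_t-b_i(t))&&\text{if }b_i(t)\ne q_t,\label{chase}\\
\dot q_t&=\frac{w_t-\ell_t}{w_t+\ell_t}\,h_t&&\text{if }q_t\in(0,1).\label{harm}
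\end{align}
Once the max-price is at an endpoint it stays there, except that it leaves at once after an inward start. For unit velocities this is the evolution of Theorem \ref{main} with $\mu=\frac1n\sum_i\delta_{b_i(0)}$.

A Lipschitz function has derivative zero almost everywhere on its zero set, so
\begin{equation}\label{touch}
\dot b_i(t)=\dot q_t\qquad\text{for almost every $t$ with }b_i(t)=q_t.
\end{equation}
The two-velocity system of \cite{cffm} has an additional rule for the instants at which slow bids detach from the max-price. By \eqref{touch} these instants form a null set, so we will not need that rule.

\begin{lemma}[Balance law]\label{balance}
Paths that obey \eqref{chase}, \eqref{harm} and the endpoint rule satisfy, almost everywhere,
\begin{equation}\label{bal}
\sum_i\sigma_i\le2k-n\quad\text{if }q_t>0,\qquad\qquad \sum_i\sigma_i\ge2k-n\quad\text{if }q_t<1.
\end{equation}
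Conversely, \eqref{chase} and \eqref{bal} imply \eqref{harm}.
\end{lemma}

\begin{proof}
By \eqref{chase} and \eqref{touch},
\[
\sum_i\sigma_i=2k-n-n(w_t-\ell_t)+n(w_t+\ell_t)\,\dot q_t/h_t .
\]
So \eqref{harm} and \eqref{bal} are equivalent while $q_t\in(0,1)$.

Suppose that the max-price stops at $0$ at time $\tau$, together with $z$ bids. We claim that $z\ge2k$. For $\tau=0$ this says that the start is not inward. For $\tau>0$, the other $n-z$ bids are descending just before $\tau$, so the sum of $b_i/v_i$ over these $z$ bids has slope $2k-z$ there. The sum is non-negative and vanishes at $\tau$, which proves the claim. These $z$ bids never move again, so $\sum_i\sigma_i\ge z-n\ge2k-n$ after $\tau$. The endpoint $1$ is symmetric.
\end{proof}

For arbitrary velocities, we call any family of $v_i$-Lipschitz paths in $[0,1]$ satisfying \eqref{chase} and \eqref{bal} almost everywhere a \emph{continuous evolution}. By the lemma, this includes both models of \cite{cffm}.

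\section{Discrete model}\label{disc}

Keep $n$, $k$ and the velocities, fix $\gamma>0$, and put $\nu:=\max\{1,v_1,\dots,v_n\}$. Bidder $i$ starts at $\gamma\lfloor b_i(0)/\gamma\rfloor$. In each round the $k$ lowest bids win, with ties broken arbitrarily. Set $s_i=1$ for winners and $s_i=-1$ for losers, so that $\sum_is_i=2k-n$. Bidder $i$ then replaces her bid $b$ by $\pi(b+\gamma v_is_i)$. The truncation is the boundary rule of \cite[Section 1 and Lemma 3.2(b)]{cffm}, and unit velocities give the PSK model.

Let $b_i^\gamma(t)$ be the bid of $i$ after $\lfloor t/\gamma\rfloor$ rounds, and let $q^\gamma_t$ be the $k$-th smallest of these bids. We interpolate each round by
\[
y_i(t):=\pi\bigl(b_i^\gamma(r\gamma)+(t-r\gamma)v_is_i\bigr),\qquad r\gamma\le t\le(r+1)\gamma,\quad r=0,1,\dots
\]
Then $y_i$ is $v_i$-Lipschitz and $|y_i-b_i^\gamma|\le\gamma\nu$. For almost every $t$, with the signs of the current round,
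\begin{align}
\dot y_i&\le v_is_i&&\text{if }y_i>0,\label{wall}\\
y_i-y_j&<2\gamma\nu&&\text{if }s_i=1\text{ and }s_j=-1.\label{over}
\end{align}
The first holds because a loser is stopped only at $0$. The second holds because $y_i\le y_j$ when the round begins.

\section{Convergence of the discrete model}\label{limit}

\begin{theorem}[Scaling limit]\label{scaling}
Let $1\le k\le n$. For any initial bids in $[0,1]$ and any velocities $v_i>0$ there is exactly one continuous evolution. For all $\gamma>0$, all $t\ge0$ and all $i$,
\[
|b_i^\gamma(t)-b_i(t)|\le C\gamma,\qquad |q_t^\gamma-q_t|\le C\gamma,\qquad\text{where }C:=2\nu^2\sum_{j=1}^n\frac1{v_j}.
\]
The same bound holds for the bids listed in increasing order. For unit velocities, $C=2n$.
\end{theorem}

\begin{proof}
\emph{The estimate.} Take any continuous evolution and put $d_i:=y_i-b_i$ and $K:=\gamma\nu^2$. For $A\subseteq\{1,\dots,n\}$ define
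\[
V_A(t):=\sum_{i\in A}\frac{d_i(t)}{v_i}+Ka_A^2,\qquad a_A:=\sum_{j\notin A}\frac1{v_j},\qquad V:=\max_AV_A .
\]
Suppose that $A$ attains the maximum at time $t$. Removing or adding one bidder cannot increase $V_A$. Expanding the square and using $K/v_i\ge\gamma\nu$, we get
\begin{equation}\label{gap}
d_i\ge2Ka_A+\gamma\nu\quad(i\in A),\qquad\qquad d_j\le2Ka_A-\gamma\nu\quad(j\notin A).
\end{equation}

We claim that the Lipschitz function $V$ is non-increasing. Fix a time outside a null set, and a maximizer $A$ at that time. There $V-V_A$ is minimal, so $\dot V=\dot V_A$. Also $y_i\ge d_i>0$ for $i\in A$, so \eqref{wall} gives
\[
\dot V\le\sum_{i\in A}(s_i-\sigma_i).
\]
We may assume that $s_i>\sigma_i$ for some $i\in A$. Then $s_i=1$, and \eqref{chase} gives $q_t\le b_i<y_i\le1$. If $j$ is any bidder with $s_j<\sigma_j$, then likewise $s_j=-1$ and $b_j\le q_t\le b_i$. By \eqref{over},
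\[
d_i-d_j\le y_i-y_j<2\gamma\nu,
\]
so $j\in A$ by \eqref{gap}. Thus $A$ contains every $j$ for which $s_j-\sigma_j$ is negative. Since $q_t<1$, the balance law \eqref{bal} yields
\[
\dot V\le\sum_{j=1}^n(s_j-\sigma_j)\le0 ,
\]
as claimed.

At time $0$ we have $|d_i|<\gamma\nu$, so by \eqref{gap} the maximizer is the empty set. As $V_\emptyset$ is constant and $V$ cannot increase, the empty set is a maximizer at all times. Now \eqref{gap} reads $d_j\le C\gamma-\gamma\nu$ for every $j$.

The argument used $q_t$ only through \eqref{chase} and \eqref{bal}. These are preserved when we reflect all prices by $x\mapsto1-x$ and exchange winners with losers, so $-d_j$ obeys the same bound. Hence $|b_j^\gamma-b_j|\le|d_j|+\gamma\nu\le C\gamma$. Order statistics are $1$-Lipschitz for the maximum norm, which gives the bounds for the ordered bids and the max-price.

\emph{Uniqueness.} Two continuous evolutions with the same initial bids differ by at most $2C\gamma$ for every $\gamma>0$, so they coincide.

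\emph{Existence.} By the Arzel\`a--Ascoli theorem, along some sequence $\gamma\to0$ the paths $y_i$ converge locally uniformly to $v_i$-Lipschitz paths $b_i$. If $b_i(t)\ne q_t$, then near $t$ and for small $\gamma$ bidder $i$ always wins or always loses, and is not truncated. This gives \eqref{chase}. If $q_t>0$, then near $t$ and for small $\gamma$ no loser is truncated, so $\sum_iy_i/v_i$ has slope at most $2k-n$. This passes to the limit and gives the first half of \eqref{bal}. The second half follows in the same way, since no winner is truncated near a time with $q_t<1$.
\end{proof}

\end{document}
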